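# A note about redundant decision functions in Influence Diagrams

Claude

*Autonomous unpublished manuscript*

The criterion of Fagiuoli and Zaffalon removes redundant informative arcs from an influence diagram (ID) with no-forgetting and one value node. If a binary decision keeps $r$ binary parents, $2^{2^r}$ decision functions remain to choose from. In this note we ask how far that number can be reduced by any method that sees only the graph. We fix a binary decision that has binary parents and can affect the utility. All other variables, later decisions included, may have arbitrary finite state spaces. Let $N$ be the size of the smallest set of decision functions that contains, for every choice of probabilities and utility, one that is optimal at every state of the parents. We define a number $p$ from the graph and prove that $p/4\le\log_2N\le(r+4)p$, for any number of decisions. The lower bound is sharp up to the constant, and the upper bound is asymptotically attained. In particular, there are IDs without redundant arcs for which $\log_2N$ is $(1/2+o(1))r^3$ instead of $2^r$. In the same setting, we characterize the graphs on which the original criterion cannot be improved.

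Key words: Decision theory, Influence diagrams, Hidden variables, Optimal policy, Lower bounds

## 1 Introduction

An influence diagram separates the qualitative description of a decision problem, which is a graph, from its probabilities and utility. Part of the solution can therefore be carried out before any number is known. Fagiuoli and Zaffalon [6] showed that d-separation identifies observations that a decision may ignore. They closed by remarking that the size of the strategy space remains a problem after these observations are removed.

Related criteria were given in [7,10,11]. Van Merwijk, Carey and Everitt [13] proved a converse: if an arc from a chance node survives the reduction, and the decision it enters can affect the utility, then the arc has positive value in some model. Diagrams with forgetting are studied in [2,8]. These results concern the variables that a decision function may use. They do not say how many functions of those variables are needed.

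We determine the logarithm of this number, for every graph, up to a factor linear in the number of remaining parents. The decision and its parents are binary, as in the complexity estimates of [6], and the other state spaces are unrestricted. The lower bound applies to every graphical reduction, whether or not it works by removing arcs.

The closest counting results concern Bayesian network classifiers [9,14], which have neither hidden variables besides the class nor later decisions. For hidden variables we build on Tian and Pearl [12] and on the nested Markov model [3,4]. The sets that we count are Evans's parameterizing sets within one district, and perturbing the uniform distribution along them is his idea [3]. The upper bound combines a form of that parameterization with Warren's theorem [15]. Products of random signs along a path are used in [5,8], and later decisions are rewarded for passing values on in [13]. The latter construction enlarges observed variables, which is not allowed here. The new parts are the two-sided count, its sharpness, and an elimination of later decisions that preserves exactly the necessary decision functions.

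Section 2 states the problem, and section 3 shows that redundancy can remain when no arc is redundant. Section 4 proves the bounds. Section 5 works out an example, and section 6 discusses the scope of the results. Two lemmas are proved in the Appendix.

## 2 A formal description of the problem

Let $G$ be a directed acyclic graph with chance nodes, decision nodes $D_1,\dots,D_k$, and one value node $v$ without children. Write $\pi(t)$ for the parents of $t$, and $\underline\pi(t)=\pi(t)\cup\{t\}$. We assume *no-forgetting*: $\underline\pi(D_i)\subseteq\pi(D_j)$ for $i<j$.

**Definition 1** *A **quantification** of $G$ gives a finite state space $\Omega_t$ to every node $t\ne v$, a conditional probability table to every chance node, and a real utility function $u$ of its parents to $v$.*

A *decision function* of $D_i$ maps the states of $\pi(D_i)$ to those of $D_i$. Optimal functions are obtained by backward induction. For states $x$ of $\pi(D_k)$ and $a$ of $D_k$, let $U_k(x,a)$ be the product of $u$ and all the tables, summed over the chance nodes outside $\pi(D_k)$. For $i<k$ let

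$$U_i(x,a)=\sum_y\max_b U_{i+1}\big((x,a,y),b\big),\tag{1}$$

where $y$ ranges over the states of the chance nodes first observed by $D_{i+1}$.

A decision function $d$ of $D_i$ is *optimal* if $d(x)$ maximizes $U_i(x,\cdot)$ for every $x$. It is *strictly optimal* if $d(x)$ is always the only maximizer. Optimal functions, one per decision, form an optimal strategy. The definition concerns the whole table, including states that the earlier decision functions may exclude. For $D_1$, the optimal functions are exactly the first components of optimal strategies.

From now on we fix $i$ and consider only quantifications in which every node of $\underline\pi(D_i)$ has state space $\{-1,1\}$. All other state spaces are free. Put

$$\Delta(x)=U_i(x,1)-U_i(x,-1).$$

**Definition 2** *A set of decision functions of $D_i$ is **sufficient** if it contains an optimal one for every such quantification. The least size of a sufficient set is denoted by $N_i$.*

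We recall the criterion of [6]. Put $G_k=G$. For $j=k,\dots,1$, let $R_j$ consist of the nodes $t\in\pi(D_j)$ that are not d-separated from $v$ by $\underline\pi(D_j)\setminus\{t\}$ in $G_j$. Obtain $G_{j-1}$ by removing the arcs that enter $D_j$ from outside $R_j$. The functions that depend only on $R_i$ form a sufficient set, so

$$\log_2N_i\le2^{r},\qquad r=|R_i|.\tag{2}$$

## 3 Redundancy without redundant arcs

Let $L_r$ be the diagram with conditioning arcs

$$D\to v\leftarrow h_1\to t_1\leftarrow h_2\to t_2\leftarrow\cdots\leftarrow h_r\to t_r,$$

in which the only decision $D$ observes $t_1,\dots,t_r$. Write $x_l$ for the state of $t_l$. Each $t_l$ is d-connected to $v$ given the other observations, so the criterion removes nothing.

Take $r=2$. The second observation can be indispensable. If $h_1,h_2$ are fair signs, $x_1=h_1h_2$, $x_2=h_2$ and $u=ah_1$, then $d=x_1x_2$ is strictly optimal. However, $t_2$ is always independent of $h_1$, and so

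$$\sum_{x_1}\Delta(x_1,x_2)=P[x_2]\;E\big[u(h_1,1)-u(h_1,-1)\big].$$

This cannot be positive for one value of $x_2$ and negative for the other. Hence $d=x_2$ is never strictly optimal, however many states the hidden variables have. We will see that, for large $r$, almost every decision function of $L_r$ is redundant in this sense.

## 4 Graphical count of the necessary decision functions

Let $H_j$ be the diagram obtained from $G_j$ by declaring $D_{j+1},\dots,D_k$ to be chance nodes. Thus $H_k=G$, and $D_j$ is the last decision of $H_j$.

**Definition 3** *In $H_j$, let $V$ be the set of chance nodes in $\pi(D_j)$, and call the other chance nodes **hidden**.*

- *A node $s$ **feeds** $t\neq s$ if there is a directed path from $s$ to $t$ whose interior nodes are hidden.*
- *For $K\subseteq V\cup\{v\}$, let $\rho(K)$ be the set of nodes of $\pi(D_j)$ that feed some node of $K$.*
- *Two nodes of $V\cup\{v\}$ are **linked** if a hidden node feeds both. Connected sets and components refer to the undirected graph of links. The component of $v$ is denoted by $B$.*

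**Definition 4** *In $H_i$, a non-empty connected set $K\subseteq B$ **carries** a set $S\subseteq\pi(D_i)\cup\{v\}$ if the symmetric difference $S\triangle K$ is contained in $\rho(K)$. The number of sets $S$ carried by some such $K$ is denoted by $p_i$.*

Given a quantification of $H_j$, let $\psi_t$ be the table of a chance node $t$, and let $\psi_v=u$. For $K\subseteq V\cup\{v\}$ and states $x$ of $\pi(D_j)$ and $a$ of $D_j$, define

$$Q_K(x,a)=\sum_{\text{hidden states}}\ \prod_{t\text{ hidden}}\psi_t\ \prod_{t\in K}\psi_t.\tag{3}$$

Then $Q_\emptyset=1$ and $Q_{V\cup\{v\}}=U_j$. We need two lemmas, both proved in the Appendix. The first collects known properties of these sums [3,12].

**Lemma 5** *In $H_j$ the following hold.*

*(a) $Q_K$ depends on $x$ only through $(K\setminus\{v\})\cup\rho(K)$. If $v\notin K$, it is non-negative and does not depend on $a$.*

*(b) $Q_K$ is the product of the $Q_{K'}$ over the components $K'$ of $K$.*

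*(c) If $t\in K\setminus\rho(K)$ and $t\ne v$, then $\sum_{x_t}Q_K=Q_{K\setminus\{t\}}$.*

*(d) $R_j=(B\setminus\{v\})\cup\rho(B)$.*

The second lemma eliminates the later decisions. Although they must act optimally, they give $D_i$ the same possibilities as chance nodes with arbitrary tables.

**Lemma 6** *Let $D_i$ be an ancestor of $v$ in $G_i$. A decision function of $D_i$ is strictly optimal for some quantification of $G$ if and only if it is so for some quantification of $H_i$. In both diagrams these functions form the smallest sufficient set.*

If $D_i$ is not an ancestor of $v$ in $G_i$, the first step of that proof gives $\Delta=0$, and hence $N_i=1$.

Our constructions use the following device. A hidden node can be given extra coordinates, each of which is a new fair sign or a copy of a coordinate of a parent. By repeated copying, the table of a node of $V$, or the utility, can be made to depend on any node that feeds it.

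Now let $(K_\alpha)$ be a finite family of non-empty connected sets, and choose a spanning tree of links in each. For every $\alpha$ and every edge of its tree, create a new sign at a hidden node that feeds both ends, and copy it towards both. For $t\in K_\alpha$, let $\sigma_{\alpha,t}$ be the product of the signs of $\alpha$ on the edges at $t$; an empty product is $1$. For any subsets $J_\alpha\subseteq K_\alpha$, averaging over the new signs gives

$$E\prod_\alpha\prod_{t\in J_\alpha}\sigma_{\alpha,t}=\begin{cases}1&\text{if every }J_\alpha\text{ is }\emptyset\text{ or }K_\alpha,\\0&\text{otherwise.}\end{cases}\tag{4}$$

In the first case every sign occurs twice or not at all. In the second, some tree edge has exactly one end in its $J_\alpha$, and its sign occurs once.

**Theorem 7** *Let $D_i$ and its parents be binary, let the other state spaces be free, and let $D_i$ be an ancestor of $v$ in $G_i$. Put $r=|R_i|$ and $p=p_i$. Then*

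$$\frac p4\ \le\ \log_2N_i\ \le\ (r+4)\,p.$$

**PROOF.** By lemma 6 we may work in $H_i$. We use the state $a$ of $D_i$ as the coordinate of $v$, writing $x_v=a$, and put $\chi_S=\prod_{t\in S}x_t$. The descendants of $D_i$ other than $v$ are hidden, so $D_i$ feeds $v$.

*Lower bound.* For every carried set $S$ choose a set $K_S$ that carries it. In particular, choose $K_{\{v\}}=\{v\}$ and $K_B=B$. Note that $v\in S$ if and only if $v\in K_S$.

Assign each node of $S\triangle K_S$ to a node of $K_S$ that it feeds. For $t\in K_S$, let $m_{S,t}$ be $x_t$ times the variables assigned to $t$. Then $\prod_{t\in K_S}m_{S,t}=\chi_S$. Create signs for the family $(K_S)$, and for real coefficients $\beta_{S,t}$ define

$$\psi_t=\frac12\Big(1+\sum_{S:\,t\in K_S}\beta_{S,t}\,\sigma_{S,t}\,m_{S,t}\Big)\quad(t\in V),\qquad u=\sum_{S\ni v}\beta_{S,v}\,\sigma_{S,v}\,m_{S,v}.$$

Each $\psi_t$ sums to one over $x_t$, and it is non-negative if all $|\beta_{S,t}|\le1/p$. There is no restriction on $\beta_{S,v}$. Therefore the weight $w_S=\prod_{t\in K_S}\beta_{S,t}$ can be any real number when $v\in S$, and any sufficiently small real number when $v\notin S$.

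Expanding (3) and using (4), we obtain

$$2^{|V|}\,U_i=\sum_{\mathcal F}\ \prod_{S\in\mathcal F}w_S\,\chi_S.\tag{5}$$

Here $\mathcal F$ ranges over the families of carried sets whose $K_S$ are pairwise disjoint, with one of them containing $v$. The expression is odd in $a$, so $\Delta(x)=2U_i(x,1)$.

If $B=\{v\}$, the carried sets are all the sets $T\cup\{v\}$ with $T\subseteq R_i$. Then (5) makes $\Delta$ an arbitrary function of $x_{R_i}$, and $\log_2N_i=2^r=p$.

Let $B\ne\{v\}$, and take any real numbers $c_S$. Put $w_S=1+\varepsilon c_S$ for $S=\{v\}$ and $S=B$, and $w_S=\varepsilon c_S$ otherwise. A family containing $B$ has no other member, whereas $\{v\}$ can be paired with any $S$ that omits $v$. Hence, as $\varepsilon\to0^+$,

$$2^{|V|-1}\Delta=1+\chi_{B\setminus\{v\}}+\varepsilon\sum_Sc_S\,\chi_{S\setminus\{v\}}+O(\varepsilon^2).$$

The first two terms cancel on the half cube $Y=\{x:\chi_{B\setminus\{v\}}(x)=-1\}$. This proves the following statement.

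($*$) *For every linear combination $f$ of the functions $\chi_{S\setminus\{v\}}$, with $S$ carried, there is a quantification whose $\Delta$ has the sign of $f$ at every point of $Y$ where $f\ne0$.*

The functions $\chi_T$ and $\chi_{T'}$ are orthogonal on $Y$ unless $T\triangle T'$ is $\emptyset$ or $B\setminus\{v\}$. The carried sets thus fall into classes of at most four, and different classes give orthogonal functions. The combinations $f$ therefore form a space of dimension $n\ge p/4$ on $Y$, and there are $n$ points of $Y$ at which their values can be prescribed freely. By ($*$), a sufficient set must realize all $2^n$ patterns on these points.

*Upper bound.* Put $q_K=Q_K$ if $v\notin K$, and $q_K(x,a)=\frac12\big(Q_K(x,a)-Q_K(x,-a)\big)$ if $v\in K$. Parts (a)–(c) of lemma 5 also hold for $q_K$. Write $q_K=\sum_S\hat q_K(S)\chi_S$.

Call a set *reachable* if it is obtained from $B$ by a sequence of steps of two kinds: passing from $J$ to one of its components, or deleting from $J$ a node outside $\rho(J)\cup\{v\}$.

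We claim that each $S$ is carried by at most one reachable connected set. Let $K$ and $K'$ be two such sets. In a topological order of $H_i$, the last node of $K$ lies outside $\rho(K)$, so it belongs to $S$. Since $S\subseteq K\cup\rho(K)$, it is the last node of $S$. The same holds for $K'$, so the two sets meet and $K\cup K'$ is connected.

Follow the steps from $B$ to $K$, and suppose that the current set $J$ contains $K\cup K'$. Passing to the component that contains $K$ preserves this inclusion. If a node $t$ is deleted, then $t\notin K$ and $t\notin\rho(J)$. It follows that $t\notin S$, because $K$ carries $S$, and then that $t\notin K'$, because $K'$ carries $S$. Thus $K'\subseteq K$, and symmetry proves the claim.

Call $\hat q_K(S)$ a *parameter* if $K$ is reachable and connected and carries $S$. By the claim there are at most $p$ parameters. We show by induction on $|K|$ that, for reachable $K$, every $\hat q_K(S)$ is a polynomial of degree at most $|K|$ in the parameters, with coefficients determined by the graph.

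For empty $K$ this is clear, and for disconnected $K$ it follows from (b). If $K$ is connected and $\hat q_K(S)$ is not a parameter, some $t\in S\triangle K$ lies outside $\rho(K)$. There are three cases.

- If $t\in S\setminus K$, then $\hat q_K(S)=0$ by (a).
- If $t=v\in K\setminus S$, then $\hat q_K(S)=0$ because $q_K$ is odd in $a$.
- If $t\in K\setminus S$ and $t\ne v$, then $\hat q_K(S)=\frac12\hat q_{K\setminus\{t\}}(S)$ by (c).

This completes the induction.

By (b), $\Delta(x)=2q_B(x,1)\,Q_{V\setminus B}(x)$, and the last factor is non-negative. By (a) and (d), a strictly optimal function is therefore the sign vector of $2^r$ fixed polynomials in $p$ variables. Their degrees are at most $|B|$, and $|B|\le p$ because each singleton in $B$ carries itself.

Warren's theorem [15] states that $M\ge p$ real polynomials in $p$ variables, of degree at most $\delta\ge1$, have at most $(4e\delta M/p)^p$ sign vectors in $\{-1,1\}^M$. If $2^r\ge p$, this gives $N_i\le(4e\,2^r)^p\le2^{(r+4)p}$. If $2^r<p$, the bound follows from (2). ∎

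The same tools show when the criterion of [6] leaves nothing to remove.

**Corollary 8** *Under the hypotheses of theorem 7, $N_i=2^{2^r}$ if and only if $\{t,v\}$ is carried for every $t\in R_i$. This condition can be checked in polynomial time.*

**PROOF.** If $K$ and $K'$ carry sets $S$ and $S'$ containing $v$, then $K\cup K'$ is connected and carries $S\cup S'$. Under the stated condition, every $T\cup\{v\}$ with $T\subseteq R_i$ is therefore carried. Giving weight zero to the sets that omit $v$, formula (5) makes $\Delta$ an arbitrary function of $x_{R_i}$.

Conversely, let $N_i=2^{2^r}$ and $t\in R_i$. Then $d=x_t$ is strictly optimal for some quantification of $H_i$. Take a minimal $K\ni v$ such that $x_t\,q_K(x,1)>0$ for all $x$; the set $V\cup\{v\}$ has this property. By minimality, lemma 5(b) shows that $K$ is connected, and (c) shows that $K\setminus\{t,v\}\subseteq\rho(K)$. By (a), $t\in K\cup\rho(K)$. Hence $K$ carries $\{t,v\}$.

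For the test, start from $K=B$. While possible, pass to the component of $v$ or delete a node outside $\{t,v\}\cup\rho(K)$. Every set that carries $\{t,v\}$ stays inside $K$. Thus $\{t,v\}$ is carried exactly when $t\in K\cup\rho(K)$ at the end. ∎

## 5 Example

We return to the diagram $L_r$ of section 3.

**Theorem 9** *For $L_r$, with a binary decision, binary observations and arbitrary finite hidden state spaces, $\log_2N_1=(1/2+o(1))\,r^3$.*

**PROOF.** The links form the path $v,t_1,\dots,t_r$, and $\rho$ is always empty. The carried sets are the subpaths, so $p_1=(r+1)(r+2)/2$. Theorem 7 gives the upper bound.

Put $y_0=1$ and $y_l=x_1\cdots x_l$. The half cube $Y$ is given by $y_r=-1$, and $y_1,\dots,y_{r-1}$ are free coordinates on it. The functions $\chi_{S\setminus\{v\}}$ are the products $y_ly_{l'}$ with $0\le l\le l'\le r$. They span all polynomials of degree at most two in $y_1,\dots,y_{r-1}$.

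By ($*$), $N_1$ is at least the number of sign functions of such polynomials without zeros on $\{-1,1\}^{r-1}$. Baldi and Vershynin [1] proved that, in $n$ variables, the binary logarithm of this number is $(1/2+o(1))n^3$. ∎

Thus the upper bound of theorem 7 is asymptotically attained. The case $B=\{v\}$, where $\log_2N_i=p_i$, shows that the lower bound is sharp up to the factor four. A gap of order $r$ between bounds of this form is therefore unavoidable.

A later decision can cancel the whole saving. Add to $L_r$ a second decision $D'$, with parents $D,t_1,\dots,t_r$ and an arc to $v$. None of its informative arcs is removed, so in $H_1$ each $t_l$ feeds $v$ through $D'$. By corollary 8, all $2^{2^r}$ functions of $D$ become necessary when the state space of $D'$ is free. The criterion of [6] leaves $D$ the same parents in the two diagrams.

## 6 Comments

In the setting of theorem 7, the number of bits needed to name an optimal decision function, in the worst case and given the graph, is governed by $p_i$ rather than by the table size $2^{|R_i|}$. Over any family of graphs, polynomially many bits in $|R_i|$ suffice exactly when $p_i$ is polynomially bounded in $|R_i|$.

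If all decisions and observations are binary, the sufficient sets can be combined. This gives a list of at most $2^{\sum_i(|R_i|+4)p_i}$ strategies that always contains an optimal one. For a single decision, theorem 7 bounds the shortest such list from both sides. For several decisions, the lower bound concerns one decision table at a time.

The upper bound remains valid if the other state spaces are prescribed. The lower bound uses the freedom to make them large, including those of later decisions. Both bounds measure the size of the space to be searched, and neither is a statement about running time. Prescribed state spaces and decomposable utilities are natural cases to study next.

## 7 Appendix

**Proof of Lemma 5.** In (3), the hidden nodes that feed no node of $K$ sum to one, in reverse topological order. The remaining factors involve only $K$ and the nodes that feed it. Since $D_j$ feeds none of its own parents, (a) follows. Different components of $K$ have disjoint sets of hidden feeders, each closed under taking hidden parents, which gives (b). Under the hypothesis of (c), $x_t$ occurs in no remaining factor other than $\psi_t$, which sums to one.

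For (d), let $t\in\pi(D_j)$ and $Z=\underline\pi(D_j)\setminus\{t\}$. We use the walk form of d-separation [11]: $t$ is d-connected to $v$ given $Z$ if and only if some walk joins them with all its colliders in $Z$ and all its other interior nodes outside $Z$.

A shortest such walk contains $t$ and $v$ only at its ends, so its interior non-colliders are hidden. No collider is a decision, because the next node towards $v$ would be an interior non-collider in $\pi(D_j)$. Hence all colliders lie in $V$.

Cut the walk at its colliders. Every piece after the first has arrowheads at both ends, so a hidden node feeds both ends. Consequently all colliders lie in $B$. The first piece ends with an arrowhead in $B$. Either it is directed from $t$, and $t\in\rho(B)$, or a hidden node feeds both its ends. In the latter case $t$ has a hidden parent, so it is a chance node and $t\in B$.

Conversely, let $t\in B\setminus\{v\}$. Take a simple path of links from $t$ to $v$, and replace each link by its two feeding paths. This gives a walk of the required kind. If $t\in\rho(B)\setminus B$, start with a feeding path from $t$ to $B$ and continue in the same way. ∎

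**Proof of Lemma 6.** In the first two steps $i<j\le k$, and $V$, $B$ and $R=R_j$ refer to $H_j$. The function $\Delta$ always refers to $D_i$.

*Step 1: every $\Delta$ of $H_j$ is a $\Delta$ of $H_{j-1}$.* This is the argument of [6]. By lemma 5, $U_j=Q_B\,Q_{V\setminus B}$, and maximizing $Q_B$ gives an optimal function of $D_j$ that depends only on $R$. Use it as the table of the chance node $D_j$ in $H_{j-1}$. Then $U_{j-1}$ is unchanged, and by (1) so is $\Delta$.

*Step 2: a strictly optimal function for $H_{j-1}$ is one for $H_j$.* Take a quantification of $H_{j-1}$ whose $\Delta$ has no zero.

Outside $\underline\pi(D_i)$, we can split states of chance nodes into equivalent states, and duplicate states of decisions, without changing $\Delta$. So assume that every $t\in\pi(D_j)$ has state space $\{-1,1\}^{n_t}$ with $n_t\ge1$, and write $x_t^l$ for its coordinates. By continuity, we can also make all tables positive without changing the sign of $\Delta$.

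Let $g$ be the table of $D_j$. Dropping it leaves a quantification of $H_j$, to which $Q_K$ and $U_j$ now refer. Put $W(x)=\sum_cg(c\,|\,x_R)\,U_j(x,c)$. In $H_{j-1}$ we have

$$U_{j-1}(z,a)=\sum_yW(z,a,y).\tag{6}$$

If $D_j$ is not an ancestor of $v$, then $U_j(x,c)=W(x)$ for all $c$, and this quantification of $H_j$ already has the same $\Delta$. Otherwise $D_j$ feeds $v$. We will make $D_j$ report $x_R$, and reward a true report in a way that affects no earlier choice.

Let $T$ be the set of nodes, other than $D_j$ and its descendants, that feed $v$. For a state $b$ of $R$, let $\bar u(b,x_T)$ be the expected utility when $T$ is held at $x_T$, the node $D_j$ is drawn from $g(\cdot\,|\,b)$, and its descendants are drawn from their tables. Let $W(x,b)$ be the sum (3) for $K=V\cup\{v\}$, with $\bar u(b,\cdot)$ in place of $u$. Then $W(x,x_R)=W(x)$.

Fix a spanning tree of $B$ rooted at $v$. By lemma 5(d), each $s\in R\setminus B$ feeds some node $t(s)\in B$. For $s\in R\cap B$ put $t(s)=s$. For every pair $\alpha=(s,l)$ with $s\in R$ and $1\le l\le n_s$, let $K_\alpha$ be the tree path from $t(s)$ to $v$, and put

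$$\varphi_\alpha(x_R)=x_s^l\prod_{t\in K_\alpha\setminus\{s,v\}}x_t^1.$$

The signs $\varphi_\alpha(x_R)$ determine $x_R$. Indeed, they give the states of $B\setminus\{v\}$ in order of distance from the root, and then those of $R\setminus B$.

For $\varepsilon>0$, put $f_{\alpha,v}=1$ and $f_{\alpha,t}=\varepsilon x_t^1$ for $t\in K_\alpha\setminus\{s,v\}$. If $s\in B$, put $f_{\alpha,s}=\varepsilon x_s^l$; otherwise multiply $f_{\alpha,t(s)}$ by $x_s^l$. In both cases

$$\prod_{t\in K_\alpha}f_{\alpha,t}=\varepsilon^{|K_\alpha|-1}\varphi_\alpha(x_R).$$

We now define a new quantification of $H_j$. The states $b$ of $D_j$ are the states of $R$. Its hidden descendants serve only for copying, and the other hidden nodes keep their tables on their original coordinates. Create signs for the family $(K_\alpha)$, and set

$$\psi'_t=\psi_t+\sum_{\alpha:\,t\in K_\alpha}\sigma_{\alpha,t}f_{\alpha,t}\quad(t\in V),\qquad u'=\bar u(b,x_T)+\lambda\sum_\alpha\varphi_\alpha(b)\,\sigma_{\alpha,v}f_{\alpha,v}.$$

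For small $\varepsilon$ the $\psi'_t$ are probability tables, since $\psi_t>0$ and $f_{\alpha,t}$ sums to zero over $x_t$. In (3) the new signs are independent of the original hidden coordinates. Every $K_\alpha$ contains $v$, so by (4) a surviving term uses either no $\alpha$, or a single $\alpha$ on the whole of $K_\alpha$. Hence

$$U'_j(x,b)=W(x,b)+\lambda\sum_\alpha\varphi_\alpha(b)\,\varphi_\alpha(x_R)\,\varepsilon^{|K_\alpha|-1}Q_{V\setminus K_\alpha}(x).$$

All the $Q_{V\setminus K_\alpha}(x)$ are positive, so the sum is maximized only by $b=x_R$. There are finitely many $x$ and $b$. For large $\lambda$ we therefore have

$$\max_bU'_j(x,b)=W(x)+\lambda\,c_j(x),\qquad c_j(x)=\sum_\alpha\varepsilon^{|K_\alpha|-1}Q_{V\setminus K_\alpha}(x).$$

It remains to see that $c_j$ does not affect earlier choices. Let $P_\alpha$ be the original network with uniform tables on $K_\alpha\setminus\{v\}$. Up to a constant factor, $Q_{V\setminus K_\alpha}(x)$ is the probability of $x_V$ in $P_\alpha$ when the earlier decisions are held at their states in $x$. Thus $c_j$ is a fixed linear combination of such probabilities.

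For $m<j$ and a state $z$ of $\pi(D_m)$, let $c_m(z)$ be the same combination of the probabilities of the chance part of $z$. It does not depend on the states at which $D_m,\dots,D_j$ are held, because no parent of $D_m$ descends from these nodes. Hence $\sum_yc_{m+1}(z,a,y)=c_m(z)$ for every $a$. By (6) and (1), backward induction gives

$$U'_m(z,a)=U_m(z,a)+\lambda\,c_m(z)\qquad(i\le m<j),$$

where $U_m$ refers to $H_{j-1}$. In particular $\Delta'=\Delta$.

*Step 3: conclusion.* Applying the first two steps for all $j$, we find that $G=H_k$ and $H_i$ have the same set $\mathcal E$ of strictly optimal functions. Every sufficient set contains $\mathcal E$. By step 1, it is enough to prove that $\mathcal E$ is sufficient for $H_i$.

Take any quantification of $H_i$, and approximate its tables by positive ones. Since $D_i$ feeds $v$, we can add $\eta a$ to the utility by copying the state $a$ of $D_i$. This adds $2\eta\,Q_V(x)$ to $\Delta(x)$, where $V$ now refers to $H_i$ and $Q_V(x)>0$. The result has no zero for all but finitely many $\eta$.

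The original $\Delta$ is therefore a limit of functions $\Delta_n$ without zeros, each arising from a quantification. Some $d\in\mathcal E$ is the sign of infinitely many $\Delta_n$. Then $d(x)\Delta(x)\ge0$ for all $x$, so $d$ is optimal. ∎
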